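# Optimal Rates of Strong Convergence for Systems of Generalized Mixed Equilibrium, Variational Inequality and Fixed Point Problems under Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumam and Jaiboon proved that a viscosity scheme converges strongly to a common solution of a system of generalized mixed equilibrium problems, variational inequalities with inverse-strongly monotone mappings, and a fixed point problem for a strict pseudocontraction in a Hilbert space. We add anchored inner loops to their scheme and prove strong convergence with an explicit error estimate. Suppose that the intersection of the solution sets satisfies a Hölder error bound with exponent $\theta_0$, and the $i$th problem satisfies one with exponent $\theta_i$. With loop lengths chosen from these exponents, accuracy $\varepsilon$ costs $O(\varepsilon^{-2\chi_i})$ evaluations of the $i$th mapping, where $\chi_i=1/\theta_0+1/(\theta_0\theta_i)-1$. For two or more problems in an infinite-dimensional space, no deterministic or randomized algorithm has a smaller worst-case order for any $i$. A second algorithm uses no information about the error bounds. When the problems share a concave error modulus, it attains the optimal worst-case order with no logarithmic loss.

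## 1. Introduction

Throughout, $H$ is a real Hilbert space, $E\subset H$ is nonempty, closed and convex, $P_E$ is the metric projection onto $E$, and $F(T)$ is the fixed point set of a mapping $T$.

**Definition 1.1.** A mapping $S:E\to E$ is a *$k$-strict pseudocontraction*, $0\le k<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2\quad(x,y\in E).$$
The case $k=0$ gives the *nonexpansive* mappings. A mapping $B:E\to H$ is *$\beta$-inverse-strongly monotone*, $\beta>0$, if $\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2$ on $E$.

Given $\Phi:E\times E\to\mathbb R$, $\varphi:E\to\mathbb R\cup\{+\infty\}$ and $\Psi:E\to H$, the *generalized mixed equilibrium problem* asks for $x\in E$ with
$$\Phi(x,y)+\langle\Psi x,y-x\rangle+\varphi(y)-\varphi(x)\ge0\quad(y\in E).\tag{1.1}$$
It becomes the equilibrium problem when $\Psi=0$ and $\varphi=0$, the variational inequality $\mathrm{VI}(E,\Psi)$ when $\Phi=0$ and $\varphi=0$, and minimization of $\varphi$ when $\Phi=0$ and $\Psi=0$.

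Let $A$ be a bounded linear operator with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, let $f:E\to H$ be a contraction with constant $\alpha$, and let $\gamma>0$ satisfy $\gamma\alpha<\bar\gamma$. If $\Theta\ne\emptyset$ is the common solution set of a system of such problems, we seek the unique $q\in\Theta$ with
$$\langle(A-\gamma f)q,x-q\rangle\ge0\quad(x\in\Theta).\tag{1.2}$$

Methods for (1.2) descend from Halpern [1] and Marino and Xu [2]. Extending work of Qin and Kang [3], Kumam and Jaiboon [4, Theorem 3.1] treated one strict pseudocontraction, two variational inequalities and two problems (1.1). They attached nonexpansive mappings $T_{i,n}$ to the five problems and proved that
$$k_n=\sum_{i=1}^5\alpha_n^{(i)}T_{i,n}x_n,\qquad x_{n+1}=\epsilon_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\epsilon_nA)k_n\tag{1.3}$$
converges strongly to $q$. They assumed that the weights converge and that the step sizes vary slowly, and they gave no rate. Later results for quasi-nonexpansive mappings, by Aoyama and Kohsaka [5] and Cegielski [6], show that assumptions of these two kinds are dispensable.

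Rates require error bounds. Following Bauschke, Noll and Phan [7] and Borwein, Li and Tam [8], we separate the regularity of the intersection (Hölder exponent $\theta_0$) from that of each mapping (exponent $\theta_i$).

Pang [9] obtained the norm error $O(n^{-1/2})$ for Haugazeau's method under linear regularity, with a lower bound in a restricted half-space model. Barros, Behling, Guigues and Santos [10] obtained the norm error $O(n^{-\theta/(4-2\theta)})$ for Halpern iterations with projection-type operators in $\mathbb R^d$, under a Hölder bound of exponent $\theta$. Related viscosity rates appear in [11], and complexity bounds for hierarchical variational inequalities with one lower-level problem appear in [12]. For a single nonexpansive mapping, Halpern's iteration has residual $O(1/n)$ [13, 14], and this order is optimal [15]. That acceleration does not pass directly to systems, because averaging can cancel the residuals of the individual mappings (Example 3.7).

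The one-step descent argument of [10], applied to (1.3), involves only the product $\theta=\theta_0\min_{i\ge1}\theta_i$. It gives $O(\varepsilon^{-2(2/\theta-1)})$ evaluations for accuracy $\varepsilon$. In this paper we show that the correct worst-case exponent for the $i$th mapping is
$$\chi_i=\frac1{\theta_0}+\frac1{\theta_0\theta_i}-1.\tag{1.4}$$
This is smaller than $2/\theta-1$ whenever some $\theta_j<1$ with $j\ge1$. For example, if $\theta_0=1$ and all $\theta_i=1/2$, the count drops from $\varepsilon^{-6}$ to $\varepsilon^{-4}$.

Theorem 3.1 contains the theorem of [4] and adds an error estimate, from which Corollary 3.2 derives (1.4). Theorem 3.4 gives an algorithm that adapts to unknown error bounds. Theorem 3.5 proves the matching lower bound for arbitrary concave moduli, for at least two problems in infinite dimension. To our knowledge, these upper and lower bounds for systems are new. Both algorithms converge without any error bound. We count evaluations of the mappings, including resolvents, at unit cost, and we do not optimize constants.

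Several tools are borrowed. The inner loop is Halpern's, the cutting step is Haugazeau's [16], and the use of inner loops to separate evaluation counts resembles Lan's sliding [17]. The lower bound adapts the hidden-coordinate technique of Nemirovski and Yudin [18], with offsets as in [19].

## 2. Preliminaries

In (1.1) we make the assumptions of [4]. The bifunction $\Phi$ vanishes on the diagonal, satisfies $\Phi(x,y)+\Phi(y,x)\le0$, is weakly upper semicontinuous in $x$, and is convex and lower semicontinuous in $y$. The function $\varphi$ is proper, convex and lower semicontinuous. Moreover, either $E$ is bounded, or for all $x\in H$ and $r>0$ there is $y\in E$ for which the left side of (2.1) is negative at every $z\in E$ outside a bounded set.

**Lemma 2.1** (see [20] and [4, Lemma 2.10]). *For $r>0$ and $x\in H$, exactly one $z=T_r^\Phi x\in E$ satisfies*
$$\Phi(z,y)+\varphi(y)-\varphi(z)+\tfrac1r\langle y-z,z-x\rangle\ge0\quad(y\in E).\tag{2.1}$$
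*The mapping $T_r^\Phi$ is firmly nonexpansive.*

A *system* consists of $m$ problems. Each is of one of the following types and comes with mappings $T_i,T_{i,n}:H\to E$.

- **(P1)** The fixed point problem for a $k$-strict pseudocontraction $S$. Put $T_i=T_{i,n}=(kI+(1-k)S)P_E$.
- **(P2)** $\mathrm{VI}(E,B)$, with $B$ $\beta$-inverse-strongly monotone. For $0<\lambda\le\lambda_n\le2\beta$, put $T_i=P_E(I-\lambda B)P_E$ and $T_{i,n}=P_E(I-\lambda_nB)P_E$.
- **(P3)** Problem (1.1), with $\Psi$ $\rho$-inverse-strongly monotone. For $0<r\le2\rho$, put $T_i=T_{i,n}=T_r^\Phi(I-r\Psi)P_E$.

The last factor $P_E$ keeps the iterations well defined if they leave $E$.

**Lemma 2.2.** *The mappings $T_i$ and $T_{i,n}$ are nonexpansive, their fixed point sets equal the solution set of the $i$th problem, and*
$$\|x-T_ix\|\le2\|x-T_{i,n}x\|\quad(x\in H).\tag{2.2}$$

*Proof.* The first two assertions follow from [4, Lemmas 2.2, 2.3 and 2.7] and Lemma 2.1. Inequality (2.2) needs proof only for (P2).

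Put $z=P_Ex$, $v=z-T_ix$ and $v'=z-T_{i,n}x$. Adding the variational characterizations of the two projections gives $\langle v/\lambda-v'/\lambda_n,v-v'\rangle\le0$. Hence
$$(\|v\|/\lambda-\|v'\|/\lambda_n)(\|v\|-\|v'\|)\le0,$$
which forces $\|v\|\le\|v'\|$. Since $T_{i,n}x\in E$, we have $\|x-z\|^2+\|v'\|^2\le\|x-T_{i,n}x\|^2$. The triangle inequality now gives (2.2). ∎

From now on $\Theta=\bigcap_iF(T_i)\ne\emptyset$. Set
$$G=A-\gamma fP_E,\qquad\mu=\bar\gamma-\gamma\alpha,\qquad L=\|A\|+\gamma\alpha,\qquad\tau=\mu/L^2,\qquad g=I-\tau G.$$
Then $G$ is $\mu$-strongly monotone and $L$-Lipschitz. So $g$ is a contraction with constant $\nu=(1-\mu^2/L^2)^{1/2}$, and $q$ is the unique fixed point of $P_\Theta g$. Write $U_R=\{x:\|x-q\|\le R\}$.

For a nonexpansive $T:H\to H$, define
$$W_1(T)x=Tx,\qquad W_{\ell+1}(T)x=T\Big(\frac{x+\ell\,W_\ell(T)x}{\ell+1}\Big).$$
Computing $W_1(T)x,\dots,W_\ell(T)x$ takes $\ell$ evaluations of $T$.

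**Lemma 2.3** (see [13, 14]). *Let $w=W_\ell(T)x$. Then $\|w-p\|\le\|x-p\|$ for all $p\in F(T)$. Moreover, the segment $[x,w]$ contains a point $y$ with $\|y-Ty\|\le2\|x-w\|/\ell$.*

*Proof.* The first claim follows by induction on $\ell$. For the second, put $y_0=x$, $y_j=(x+jW_j(T)x)/(j+1)$, $s_j=x-y_j$ and $r_j=y_j-Ty_j$. Then $s_{j+1}=\frac{j+1}{j+2}(s_j+r_j)$, so
$$y_{j+1}-y_j=\frac{s_{j+1}}{j+1}-r_j=\frac{s_j-(j+1)r_j}{j+2}.$$
Let $I_j=\langle r_j,s_j\rangle-\frac j2\|r_j\|^2$. Pair the first expression with $r_{j+1}$ and the second with $r_j$. Nonexpansiveness gives
$$0\le\langle r_{j+1}-r_j,y_{j+1}-y_j\rangle-\tfrac12\|r_{j+1}-r_j\|^2=\frac{I_{j+1}}{j+1}-\frac{I_j}{j+2}.$$
Since $I_0=0$, we get $I_\ell\ge0$. Hence $\|r_\ell\|\le2\|s_\ell\|/\ell\le2\|x-w\|/\ell$, and we take $y=y_\ell$. ∎

**Definition 2.4.** A tuple $(\eta,a,b_1,\dots,b_m)$ with $\eta\ge0$ and $1\le a\le b_i$ is *$R$-admissible* if, for all $x,y_1,\dots,y_m\in U_R$,
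$$\langle Gq,q-x\rangle\le\|Gq\|\Big(\eta+a\max_i\|x-y_i\|+\max_ib_i\|y_i-T_iy_i\|\Big).\tag{2.3}$$

Every system has such tuples.

**Lemma 2.5.** *For all $R,\eta>0$ there is $a\ge1$ such that $(\eta,a,a,\dots,a)$ is $R$-admissible.*

*Proof.* We may assume $Gq\ne0$. Suppose that, for every integer $n\ge1$, (2.3) fails for $a=b_i=n$ at points $x^n,y_i^n\in U_R$. The left side is at most $R\|Gq\|$. So $\|x^n-y_i^n\|\le R/n$ and $\|y_i^n-T_iy_i^n\|\le R/n$.

By the demiclosedness principle [4, Lemma 2.8], any weak cluster point $p$ of $\{x^n\}$ lies in $\Theta$. But $\langle Gq,q-p\rangle\ge\eta\|Gq\|>0$, contrary to (1.2). ∎

**Definition 2.6.** A *modulus* is a continuous, concave, increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)\ge4t$. The system *has moduli $\omega_0,\dots,\omega_m$* on a set if, at each point $x$ of that set,
$$\operatorname{dist}(x,\Theta)\le\omega_0\big(\max_i\operatorname{dist}(x,F(T_i))\big),\qquad\operatorname{dist}(x,F(T_i))\le\omega_i(\|x-T_ix\|).$$
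It is *Hölder regular* with exponents $\theta_0,\dots,\theta_m\in(0,1]$ if on each ball it has moduli $\kappa(t+t^{\theta_i})$ for some $\kappa\ge4$.

The requirement $\omega(t)\ge4t$ is a normalization, which changes only constants on bounded sets. For $h>0$, put
$$d=\omega_0^{-1}(h),\qquad t_i=\omega_i^{-1}(d),\qquad\mathcal N_i(h)=\frac h{d\,t_i}.\tag{2.4}$$
In the Hölder case, $\mathcal N_i(h)\asymp h^{-\chi_i}$ as $h\to0$.

**Lemma 2.7.** *If the system has moduli $\omega_0,\dots,\omega_m$ on $U_R$, then $(2h,h/d,h/t_1,\dots,h/t_m)$ is $R$-admissible for every $h>0$.*

*Proof.* Every modulus satisfies $\omega(s)\le\omega(t)+s\,\omega(t)/t$. Therefore
$$\operatorname{dist}(x,F(T_i))\le\|x-y_i\|+d+\frac d{t_i}\|y_i-T_iy_i\|,\qquad\operatorname{dist}(x,\Theta)\le h+\frac hd\max_i\operatorname{dist}(x,F(T_i)).$$
By (1.2), $\langle Gq,q-x\rangle\le\|Gq\|\operatorname{dist}(x,\Theta)$. Combining these three inequalities gives (2.3). ∎

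**Lemma 2.8** (see [21]). *Suppose $a_n\ge0$ and $a_{n+1}\le(1-\varrho_n)a_n+\varrho_n\sigma_n$, where $\varrho_n\in[0,1]$, $\sum\varrho_n=\infty$ and $\sigma_n\to\sigma\ge0$. Then $\limsup a_n\le\sigma$.*

## 3. Main Results

We begin with the extension of (1.3).

**Theorem 3.1.** *Consider a system of problems of types (P1)–(P3) with $\Theta\ne\emptyset$. For $x_1\in H$ and arbitrary positive integers $\ell_{i,n}$, define*
$$\begin{aligned}k_n&=\sum_{i=1}^m\alpha_n^{(i)}\,W_{\ell_{i,n}}(T_{i,n})x_n,\\x_{n+1}&=\epsilon_n\gamma f(P_Ex_n)+\beta_nx_n+((1-\beta_n)I-\epsilon_nA)k_n,\end{aligned}\tag{3.1}$$
*where $\epsilon_n,\beta_n\in(0,1)$ and*

- **(C1)** $\sum_i\alpha_n^{(i)}=1$ *and* $\inf_{i,n}\alpha_n^{(i)}>0$;
- **(C2)** $\epsilon_n\to0$ *and* $\sum\epsilon_n=\infty$;
- **(C3)** $0<\liminf\beta_n\le\limsup\beta_n<1$.

*Then $x_n\to q$ strongly.*

*Moreover, put $c=\inf_{i,n}\beta_n(1-\beta_n)\alpha_n^{(i)}$. There are $R$ and $n_0$, depending only on $\mu$, $L$, $c$, $\{\epsilon_n\}$, $\|x_1-q\|$ and $\|Gq\|$, such that for every $n\ge n_0$ and every $R$-admissible tuple,*
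$$\|x_{n+1}-q\|^2\le(1-\mu\epsilon_n)\|x_n-q\|^2+2\epsilon_n\|Gq\|\eta+\frac{50}c\epsilon_n^2\|Gq\|^2\Big(a+\max_i\frac{b_i}{\ell_{i,n}}\Big)^2.\tag{3.2}$$

*Proof.* Write $e_n=\|x_n-q\|$, $w_{i,n}=W_{\ell_{i,n}}(T_{i,n})x_n$ and $D_n=\max_i\|x_n-w_{i,n}\|$. Lemma 2.3 gives $\|w_{i,n}-q\|\le e_n$, so $D_n\le2e_n$. The argument has four steps.

*Step 1. A descent inequality.* The point $v_n=\beta_nx_n+(1-\beta_n)k_n$ is a convex combination of $x_n$ and the $w_{i,n}$. The identity for the squared norm of a convex combination gives
$$\|v_n-q\|^2\le e_n^2-cD_n^2.$$
Also $\|v_n-x_n\|\le\|k_n-x_n\|\le D_n$. We have $x_{n+1}=v_n-\epsilon_n\zeta_n$, where
$$\zeta_n=Gx_n+A(k_n-x_n),\qquad\|\zeta_n\|\le\Lambda_n:=\|Gq\|+3Le_n.$$
Strong monotonicity yields
$$\langle\zeta_n,v_n-q\rangle\ge\mu e_n^2+\langle Gq,x_n-q\rangle-2\Lambda_nD_n.$$
Expand $e_{n+1}^2$ and use $4\epsilon_n\Lambda_nD_n\le\frac c2D_n^2+\frac8c\epsilon_n^2\Lambda_n^2$. This gives
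$$e_{n+1}^2\le(1-2\mu\epsilon_n)e_n^2-\tfrac c2D_n^2+2\epsilon_n\langle Gq,q-x_n\rangle+\tfrac9c\epsilon_n^2\Lambda_n^2.$$
Choose $n_0$ so that $162L^2\epsilon_n\le c\mu$ for $n\ge n_0$. Since $\Lambda_n^2\le2\|Gq\|^2+18L^2e_n^2$, for these $n$ we have
$$e_{n+1}^2\le(1-\mu\epsilon_n)e_n^2-\tfrac c2D_n^2+2\epsilon_n\langle Gq,q-x_n\rangle+\tfrac{18}c\epsilon_n^2\|Gq\|^2.\tag{3.3}$$

*Step 2. Boundedness.* For $n<n_0$, use $e_{n+1}\le e_n+\Lambda_n$. For $n\ge n_0$, combine (3.3) with $2\|Gq\|e_n\le\frac\mu2e_n^2+\frac2\mu\|Gq\|^2$ to get
$$e_{n+1}^2\le\Big(1-\frac{\mu\epsilon_n}2\Big)e_n^2+\epsilon_n\|Gq\|^2\Big(\frac2\mu+\frac{18}c\Big).$$
By induction, $e_n\le R$ for all $n$, with $R$ depending only on the stated quantities.

*Step 3. Proof of (3.2).* Lemma 2.3 and (2.2) provide points $y_i\in[x_n,w_{i,n}]\subset U_R$ with
$$\|x_n-y_i\|\le D_n,\qquad\|y_i-T_iy_i\|\le4D_n/\ell_{i,n}.$$
Put $s_n=a+\max_ib_i/\ell_{i,n}\ge1$. By (2.3),
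$$2\epsilon_n\langle Gq,q-x_n\rangle\le2\epsilon_n\|Gq\|(\eta+4s_nD_n)\le2\epsilon_n\|Gq\|\eta+\tfrac c2D_n^2+\tfrac{32}c\epsilon_n^2\|Gq\|^2s_n^2.$$
Inserting this in (3.3) proves (3.2).

*Step 4. Convergence.* Given $\eta>0$, take the tuple of Lemma 2.5, for which $s_n\le2a$. Lemma 2.8 gives $\limsup e_n^2\le2\|Gq\|\eta/\mu$. Now let $\eta\to0$. ∎

Taking $m=5$ and $\ell_{i,n}=1$ recovers [4, Theorem 3.1], without its conditions (C4) and (C6). Longer inner loops reduce the terms $b_i/\ell_{i,n}$ in (3.2), which has the following consequence.

**Corollary 3.2.** *In Theorem 3.1, let the system be Hölder regular. Take $\epsilon_n=2/(\mu n)$ for large $n$, and*
$$\ell_{i,n}=\lceil n^{p_i}\rceil,\qquad p_i=\frac{1-\theta_i}{\theta_i(2-\theta_0)}.$$
*Then $\|x_n-q\|^2=O(n^{-\theta_0/(2-\theta_0)})$. Accuracy $\varepsilon$ is reached with $O(\varepsilon^{-2\chi_i})$ evaluations for the $i$th problem, for all $i$ at once.*

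*Proof.* Apply Lemma 2.7 with $h=h_n=n^{-\theta_0/(2-\theta_0)}$. Then $d\asymp n^{-1/(2-\theta_0)}$ and $d/t_i\asymp n^{p_i}$. Hence $s_n=O(h_n/d)$ and $\epsilon_ns_n^2=O(h_n)$.

For large $n$ and some constant $C'$, (3.2) therefore gives
$$n(n-1)e_{n+1}^2\le(n-1)(n-2)e_n^2+C'nh_n.$$
Since $nh_n$ is nondecreasing, summation gives $e_n^2=O(h_n)$. The first $n$ iterations use $O(n^{1+p_i})$ evaluations for the $i$th problem, and $(1+p_i)(2-\theta_0)/\theta_0=\chi_i$. ∎

The exponents are seldom known, so we next let the algorithm choose the loop lengths. A *round* is one evaluation of each of $T_1,\dots,T_m$.

**Procedure $\Pi(u,N)$.** The input is $u\in H$ and a power of two $N$. Set $z=u$ and run *stages* $K=N,N/2,\dots,1$. Each stage repeats the following *trial*.

1. For $\ell=1,\dots,K$ in turn, compute $w_i=W_\ell(T_i)z$ for all $i$.
2. If at some $\ell$ there is an $i$ with $\|w_i-z\|^2\ge\ell K/N^2$, stop at the first such $\ell$. The trial *succeeds with length $\ell$*. Replace $z$ by the projection $z^+$ of $u$ onto
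$$\{p:\langle u-z,p-z\rangle\le0\}\cap\{p:\|p-w_i\|\le\|p-z\|\}.\tag{3.4}$$
3. Otherwise the trial *fails* and the stage ends.

Return the current $z$ when stage $K=1$ ends. Return it earlier if the successful trials outside the first stage reach total length at least $N$.

The set (3.4) is an intersection of two half-spaces, so $z^+$ has a closed form [16].

**Lemma 3.3.** *Let $R\ge\max\{1,\|u-q\|,\tau\|Gq\|\}$. Then $\Pi(u,N)$ uses between $N$ and $8R^2N$ rounds, and its output $z$ lies in $U_R$. For every $R$-admissible tuple, with $b=\max_ib_i$,*
$$\|z-q\|^2\le\|u-g(q)\|^2+2^{17}R^4\Big(\eta+\frac{ab}N\Big).\tag{3.5}$$

*Proof.* *Step 1. Progress and cost.* By induction and Lemma 2.3, both sets in (3.4) contain $\Theta$. Thus, at all times,
$$\|z-q\|^2\le Y(z):=\|q-u\|^2-\|z-u\|^2\le R^2.$$
The point $z^+$ lies in both sets in (3.4). So a success of length $\ell$ in stage $K$ gives
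$$Y(z)-Y(z^+)\ge\|z^+-z\|^2\ge\tfrac14\|w_i-z\|^2\ge\frac{\ell K}{4N^2}.\tag{3.6}$$

The successes of the first stage therefore use at most $4R^2N$ rounds. Later successes use fewer than $2N$ rounds, and all failures together use fewer than $2N$. The first stage ends with a failure, which takes $N$ rounds. This proves the cost bounds.

*Step 2. What a failure certifies.* Put $X(z)=Y(z)-\|u-g(q)\|^2$. This quantity never increases during the run. Since $g(q)-q=-\tau Gq$ and $Y(z)=2\langle u-q,z-q\rangle-\|z-q\|^2$, we have
$$X(z)\le2\tau\langle Gq,q-z\rangle.$$

Suppose a trial fails in a stage with $K\ge ab$. Take $\ell=\lceil b/a\rceil$, so that $\ell\le K$ and $\ell\le2b/a$. At this $\ell$ we have $D:=\max_i\|w_i-z\|<\sqrt{\ell K}/N$. Lemma 2.3 gives points $y_i\in U_R$ with
$$a\max_i\|z-y_i\|+b\max_i\|y_i-T_iy_i\|\le aD+\frac{2bD}\ell\le3aD\le\frac{5\sqrt{abK}}N.$$
By (2.3), at the end of that stage,
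$$X(z)\le2R\Big(\eta+\frac{5\sqrt{abK}}N\Big).\tag{3.7}$$

*Step 3. The output.* It suffices to bound the final value of $X$ by the last term of (3.5). We may therefore assume $X>0$ throughout the run. Let $K_*$ be the least power of two with $K_*\ge2^{16}R^2(N\eta+ab)$. If $K_*\ge N$, then $X\le R^2\le R^2K_*/N$, which is enough.

Let $K_*<N$, and consider a stage $K$ with $K_*\le K\le N/2$. Apply (3.7) to the preceding stage $2K$ and use (3.6). The successes in stage $K$ then have total length at most
$$8RN\Big(\frac{N\eta}K+5\sqrt{\frac{2ab}K}\Big).$$
Summing over the powers of two $K\ge K_*$ gives at most
$$8RN\Big(\frac{2N\eta}{K_*}+25\sqrt{\frac{ab}{K_*}}\Big)\le8N\Big(2^{-15}+\frac{25}{256}\Big)<N.$$
So the procedure does not return before stage $K_*$ ends with a failure. Now (3.7) and $K_*<2^{17}R^2(N\eta+ab)$ give $X\le2^{12}R^2(\eta+ab/N)$. ∎

**Theorem 3.4.** *Consider a system of problems of types (P1)–(P3) with $\Theta\ne\emptyset$. Put $J=\lceil2L^2/\mu^2\rceil$ and, for $x_0\in H$, define*
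$$x_{j+1}=\Pi\big(g(x_j),\,2^{\lfloor j/J\rfloor}\big)\quad(j\ge0).\tag{3.8}$$
*Let $\hat x_N$ be the last iterate available after $N$ rounds, and put*
$$R=\max\{1,\ \|x_0-q\|,\ \tau\|Gq\|/(1-\nu)\}.$$
*Then $\hat x_N\to q$ strongly. There is a constant $C$, depending only on $R$ and $L/\mu$, such that for all $N\ge1$ and all $R$-admissible tuples,*
$$\|\hat x_N-q\|^2\le C\Big(\eta+\frac{a\max_ib_i}N\Big).\tag{3.9}$$
*In particular, if the system has moduli $\omega_0,\dots,\omega_m$ on $U_R$, then*
$$\|\hat x_N-q\|^2\le3Ch\quad\text{whenever }N\ge\max_i\mathcal N_i(h).\tag{3.10}$$

*Proof.* Write $e_j=\|x_j-q\|$ and $b=\max_ib_i$. If $e_j\le R$, then $\|g(x_j)-q\|\le\nu R+\tau\|Gq\|\le R$. So Lemma 3.3 applies at every step, by induction.

Put $\varrho=2^{-1/J}$ and $C_1=2^{17}R^4$. Since $\nu^{2J}\le e^{-2}<1/4$, we have $\nu\le\varrho$. Then (3.5) gives
$$e_{j+1}^2\le\varrho^2e_j^2+C_1(\eta+2ab\varrho^j).$$
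Iterating,
$$e_j^2\le\varrho^{2j}R^2+\frac{C_1\eta}{1-\varrho^2}+\frac{2C_1ab\,\varrho^{j-1}}{1-\varrho}.\tag{3.11}$$
If $\hat x_N=x_j$, then $x_{j+1}$ is not available after $N$ rounds. Hence
$$N<8R^2\sum_{i\le j}\varrho^{-i}\le\frac{8R^2\varrho^{-j}}{1-\varrho}.$$
Together with (3.11) and $ab\ge1$, this proves (3.9). Lemma 2.5 then gives convergence. Lemma 2.7 gives (3.10), because $ab_i=h\,\mathcal N_i(h)$ for its tuple. ∎

We turn to optimality. An *algorithm with $N$ evaluations* of an unknown mapping $S$ chooses $N$ query points and an output. Each is a measurable function of a random seed and of the values of $S$ at the earlier query points. The algorithm may use all other data without restriction.

**Theorem 3.5.** *Let $H$ be infinite-dimensional, let $\omega_0,\omega_1$ be moduli, and let $0<h\le1$. Take $E=H$, $A=I$, $\gamma=1$ and $f\equiv u$, where $\|u\|=1$. There is a closed convex set $Z$ with the following property.*

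*For every algorithm with at most $\mathcal N_1(h)$ evaluations, there is a nonexpansive $S:H\to H$ such that*

1. *the system $T_1=S$, $T_2=P_Z$ has moduli $\omega_0$, $\omega_1$ and $\omega_2(t)=4t$ on $H$, and $0\in\Theta$;*
2. *the output $\hat x$ satisfies $\|\hat x-q\|^2\ge2^{-17}h$ with probability at least $9/10$.*

This system has the form considered in [4]. Indeed, $S$ is of type (P1), and $P_Z$ is of type (P2) with $B=I-P_Z$ and $\lambda=1$. The remaining problems may be taken trivial.

*Proof.* Let $d=\omega_0^{-1}(h)$ and $t=\omega_1^{-1}(d)$. Since $h/(dt)\ge1$, the integer $N=\lfloor h/(dt)\rfloor$ satisfies $h/2\le Ndt\le h$. We may assume that exactly $N$ evaluations are made. Put
$$M=2N,\quad\sigma=2\sqrt{t/d}\le1,\quad a=\frac h{4d}\ge1,\quad d_0=\frac d{128},\quad h_0=ad_0=\frac h{512},\quad\xi=\frac{\sigma d_0}{16M}.$$

Fix a unit vector $v_0\perp u$. In Step 5 we choose $v_1,\dots,v_M$ so that $u,v_0,\dots,v_M$ are orthonormal. Denote the coordinates of $x$ by $s=\langle x,u\rangle$, $z=\langle x,v_0\rangle$ and $y_j=\langle x,v_j\rangle$. Define
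$$Z=\{z\ge0,\ s\le h_0,\ s\le az\},\qquad Q=\{z\le d_0,\ y_j\ge-2j\xi\ \ (1\le j\le M)\}.$$
With $V_0=0$, define also
$$\phi_j=\sigma z-y_j-2j\xi,\qquad V_j=\max\{V_{j-1},\phi_j\},\qquad c_j=V_j-V_{j-1},$$
$$\Gamma x=\sum_{j=1}^Mc_j(x)(\sigma v_0-v_j),\qquad S=\tfrac12(I-\Gamma)+\tfrac12P_Q.$$

*Step 1. $S$ is nonexpansive.* Let $\Delta$ denote the difference of values at two points. The numbers $c_j$ and $V_j-\phi_j$ are nonnegative and have product zero. Hence $\Delta c_j\,\Delta(V_j-\phi_j)\le0$. Since $\Delta V_j=\sum_{i\le j}\Delta c_i$, we obtain
$$\langle\Delta\Gamma,\Delta x\rangle=\sum_j\Delta c_j\Delta\phi_j\ge\sum_j\Delta c_j\Delta V_j=\tfrac12\Big((\Delta V_M)^2+\sum_j(\Delta c_j)^2\Big)\ge\tfrac12\|\Delta\Gamma\|^2.$$
Thus $I-\Gamma$ is nonexpansive, and so is $S$.

*Step 2. The modulus of $S$.* Put $r=\|x-Sx\|$. We have $2(x-Sx)=\Gamma x+(x-P_Qx)$. Both summands have a nonnegative $v_0$-coordinate, nonpositive $v_j$-coordinates for $j\ge1$, and no other components. Therefore
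$$2r\ge\max\{\sigma V_M(x),\operatorname{dist}(x,Q)\}.$$
It follows that $F(S)=\{x\in Q:V_M(x)=0\}$.

Passing from $x$ to $P_Qx$ does not increase $V_M$. Lowering the $z$-coordinate of $P_Qx$ by $\min\{d_0,V_M(x)/\sigma\}$ produces a point of $F(S)$, since every point of $Q$ with $z\le0$ has all $\phi_j\le0$. Hence
$$\operatorname{dist}(x,F(S))\le2r+\min\{d_0,2r/\sigma^2\}\le2r+\tfrac12\min\{d,dr/t\}\le\omega_1(r).$$
The last inequality uses $\omega_1(r)\ge4r$, concavity and $\omega_1(t)=d$. The modulus $4t$ for $P_Z$ is immediate, and so is $0\in\Theta$.

*Step 3. The modulus of the intersection.* Let $D=\max\{\operatorname{dist}(x,F(S)),\operatorname{dist}(x,Z)\}$. Mark the coordinates of $P_{F(S)}x$ with a prime and those of $P_Zx$ with a tilde. Form $p$ from $P_{F(S)}x$ by replacing its coordinates $z'$ and $s'$ with
$$z''=\max\{z',0\},\qquad s''=\min\{\tilde s,az''\}.$$
Then $p\in F(S)\cap Z$.

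The number $z''$ lies between $z'$ and $\tilde z$. So $|z''-z|\le D$ and $|z''-\tilde z|\le2D$. It follows that $0\le\tilde s-s''\le\min\{h_0,2aD\}$. We also have $|s-\tilde s|\le D$, and the part of $x-p$ orthogonal to $u$ and $v_0$ has norm at most $D$. Consequently
$$\|x-p\|\le\sqrt3D+\min\{h_0,2aD\}\le2D+\tfrac12\min\{h,hD/d\}\le\omega_0(D).$$
This proves the first assertion.

*Step 4. The location of $q=P_\Theta u$.* The point $h_0u+d_0v_0+\sigma d_0\sum_{j=1}^Mv_j$ lies in $\Theta$. Also $d_0^2\le h_0/4$ and $M\sigma^2d_0^2\le h_0/4$. So the coordinate $s\le h_0$ of $q$ satisfies
$$(1-s)^2\le\|q-u\|^2\le(1-h_0)^2+h_0/2.$$
Since $(1-s)^2-(1-h_0)^2\ge h_0-s$, we get $s\ge h_0/2$. The constraints defining $\Theta$ then give $z\ge d_0/2$ and $y_j\ge\sigma d_0/2-2M\xi=3\sigma d_0/8$ at $q$.

Hence every $x$ with $|y_j(x)|\le\xi$ for $N<j\le M$ satisfies
$$\|x-q\|^2\ge N(\sigma d_0/4)^2\ge2^{-17}h.\tag{3.12}$$

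*Step 5. The choice of $v_1,\dots,v_M$.* Let $S^{(n)}$ be defined like $S$, with the same constants, but using only the indices $j\le n$. We claim that
$$|y_j(x)|\le\xi\ \text{ for all }n\le j\le M\quad\Longrightarrow\quad Sx=S^{(n)}x.\tag{3.13}$$
Indeed, for $j>n$ we then have $\phi_j\le\sigma z-(2n+1)\xi\le\phi_n$, so $c_j=0$. Moreover, $P_Q$ leaves $y_j$ unchanged.

Consider the auxiliary run in which the $n$th query $x^{(n)}$ is answered with $S^{(n)}x^{(n)}$. Call its output $x^{(N+1)}$. The random vector $x^{(n)}$ depends only on the seed and on $v_1,\dots,v_{n-1}$.

Fix an infinite orthonormal sequence orthogonal to $u$ and $v_0$. The coordinates of any random vector along this sequence tend to zero pointwise, hence in probability. So for $j=1,\dots,M$ in turn we can choose an unused member $v_j$ of the sequence with
$$\mathbb P\big(|\langle x^{(n)},v_j\rangle|>\xi\text{ for some }n\le\min\{j,N+1\}\big)\le\frac1{10M}.$$
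With probability at least $9/10$, none of these events occurs. In that case, (3.13) shows by induction that the true run coincides with the auxiliary run, and (3.12) applies to its output. ∎

**Corollary 3.6.** *Let $H$ be infinite-dimensional and $m\ge2$. Consider the class of systems with $E=H$, $A=I$, $\gamma=1$, $f\equiv u$, $\|u\|=1$, $0\in\Theta$, and given moduli $\omega_0,\dots,\omega_m$ on $H$.*

1. *Let $\omega_1=\dots=\omega_m$ and $N=\mathcal N_1(h)$, where $N$ is an integer and $h\le1$. The least worst-case error achievable with $N$ rounds lies between two absolute multiples of $\sqrt h$. Algorithm (3.8) with $x_0=0$ attains this order without knowing the moduli.*
2. *For Hölder moduli and each $i$, guaranteeing accuracy $\varepsilon$ with probability $1/2$ requires $\Omega(\varepsilon^{-2\chi_i})$ evaluations of $T_i$, even if the other mappings are free. Thus all the exponents in Corollary 3.2 are optimal.*

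*Proof.* In this class $\mu=L=1$, $\|q\|\le1$ and $\|Gq\|\le1$. So $R=1$ in Theorem 3.4, and (3.10) gives the upper bound.

For the lower bounds, apply Theorem 3.5 with $\omega_i$ in place of $\omega_1$. Take $T_i=S$, take one other mapping to be $P_Z$, and take the rest to be the identity. For the second assertion, use $h=2^{18}\varepsilon^2$. ∎

The following example shows that (1.3) itself, and not merely its analysis, can be slower than (3.8).

**Example 3.7.** Let $H=E=\mathbb C$, $0<\phi\le1$ and $T_{1,2}x=e^{\pm i\phi}x$, and let any other mappings be the identity. These rotations are of type (P2), with $B=I-T_{1,2}$ and $\lambda_n=\lambda=1$. Take $A=I$, $\gamma=1$, $f\equiv1$ and the starting point $1$. Then $q=0$.

Run (1.3) with $\alpha_n^{(1)}=\alpha_n^{(2)}$ and any $\epsilon_n+\beta_n\le1$. By induction, $x_n\in[0,1]$ and $x_{n+1}\ge k_n\ge x_n-\phi^2/2$. Reaching the error $1/2$ therefore takes at least $\phi^{-2}$ rounds.

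On the other hand, $|x|\le|x-y|+(2/\phi)|y-T_1y|$ for all $x,y$. So the tuple with $\eta=0$, $a=1$ and $b_i=2/\phi$ is admissible. By (3.9), algorithm (3.8) needs only $O(\phi^{-1})$ rounds.

We close with the convex feasibility problem, in the form of finding the point of $\bigcap_iC_i$ nearest to a given $u$.

**Corollary 3.8.** *Let $C_i=F(T_i)$, $1\le i\le m$, where the $T_i:H\to H$ are nonexpansive and $\bigcap_iC_i\ne\emptyset$. Run (3.8) with $A=I$, $\gamma=1$ and $f\equiv u$. Then $\hat x_N\to q=P_{\bigcap_iC_i}u$ strongly. If the system is Hölder regular, then*
$$\|\hat x_N-q\|=O\big(N^{-1/(2\max_i\chi_i)}\big)$$
*for every valid choice of exponents, although the algorithm uses none of them.*

*Proof.* Each $T_i$ is of type (P1) with $E=H$ and $k=0$. Apply Theorem 3.4 and $\mathcal N_i(h)\asymp h^{-\chi_i}$. ∎
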